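\documentclass[10pt,journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{hypo}{Hypothesis}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hg}{\hat\gamma}

\begin{document}

\title{Equilibrium Selection in Network Security Games with\\
Single-Peaked Incentives: a Minimum Principle Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When protection against an epidemic risk is imperfect, the incentive to buy
it can first rise and then fall with the fraction of the network that is
protected. The rise creates several equilibria. The fall destroys the
strategic complementarities on which the usual theory of equilibrium
selection rests.

We show that small private errors about the risk nevertheless determine the
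outcome. Suppose that the incentive is single-peaked in adoption with a fixed
peak, that it increases with an uncertain state, and that the equilibrium is
unique in the two extreme states. Suppose also that the prior is flat and that
the errors have a P\'olya frequency density, for example Gaussian, logistic or
Laplace. As the errors vanish, the adoption curves of all Bayesian equilibria
converge in $L^1$ to the same limit, which is given by an equal-area rule.
Free-riding may be arbitrarily strong, agents may differ in their losses, and
strategies need not be monotone. The same limit holds for uniform errors when
the demand curve is also single-peaked. The conclusion can fail when the
incentive has a second turning point. The proof replaces iterated dominance by
a conservation law and a minimum principle.
\end{abstract}

\section{Introduction}

A filter that stops only some attacks is worth little in a network where
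almost everybody is infected, because some attack will get through. It is also
worth little in a network where almost nobody is infected. Lelarge
\cite{lel12}, building on the epidemic model of \cite{lb08}, describes this
situation by a function $h(\gamma)$, the reduction in the probability of loss
that protection brings when a fraction $\gamma$ of the agents is protected.
Under weak protection, $h$ can be increasing for small $\gamma$ and decreasing
for large $\gamma$. One price is then compatible with three equilibria: no
adoption, an unstable intermediate level, and a high level. The analysis of
\cite{lel12} exhibits this coordination problem but does not say which
equilibrium occurs. It ends by asking about the information structure of the
game and the effect of errors in estimating the risk.

In this paper, we show that errors of this kind decide which equilibrium
occurs. We use the global games approach of Carlsson and van Damme \cite{cvd}:
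each agent observes the severity of the risk with a small private error. For
games with strategic complementarities, this approach gives a unique limit by
iterated dominance \cite{ms,fmp}. The security game is not of this type, since
agents free-ride once adoption is high.

Much less is known without complementarities. Goldstein and Pauzner \cite{gp}
prove uniqueness with a uniform prior and uniform errors under one-sided
complementarities, where the net gain from an action changes sign only once as
more agents take it. In the security game it can change sign twice. The closest
work is by Karp, Lee and Mason \cite{klm}, who introduce a global game with a
hump-shaped payoff and show that strong congestion makes strategies
non-monotone in the signal (see also \cite{hs15} on existence). Thus one cannot
restrict attention to threshold strategies. Hoffmann and Sabarwal \cite{hs18}
treat finite games with complements and substitutes under a $p$-dominance
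condition. Ui \cite{ui} shows that a unique potential maximizer is approximated
by \emph{some} equilibrium of suitable nearby games, which does not exclude
other equilibria. We know of no earlier result that identifies the limit of
\emph{all} equilibria for hump-shaped payoffs with arbitrarily strong
congestion under Gaussian, logistic or uniform errors.

Our main result (Theorem \ref{th:main}) does this. It assumes a flat prior, a
single-peaked incentive that increases with the state and has a fixed peak, and
a unique equilibrium in the two extreme states. It covers all P\'olya frequency
errors, and it covers uniform errors when the demand curve is single-peaked, as
assumed in \cite{lel12}. The limit maximizes an explicit potential and is the
same for all these errors. For identical agents, the rule is that adoption takes
off when the price is below the largest \emph{average} willingness to pay along
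the demand curve (Proposition \ref{prop:epi}). Single-peakedness cannot be
dropped (Proposition \ref{prop:counter}).

The proof has two ingredients. The first is an energy that varies slowly with
the state along any equilibrium. Conserved quantities of this kind were used by
Hofbauer and Sorger \cite{hso} for perfect foresight dynamics, and by Kudekar,
Richardson and Urbanke \cite{kru} for monotone spatially coupled systems. The
second ingredient is our main technical contribution: a minimum principle
(Lemma \ref{lem:min}) that bounds the energy of every oscillating profile
without any monotonicity. Its role is similar to that of Modica's estimate
\cite{modica} for semilinear elliptic equations. Its proof uses the classical
factorization of P\'olya frequency kernels into first-order operators
\cite{sch,hw}.

Section \ref{sec:model} gives the model and states the main result. Section
\ref{sec:energy} develops the two ingredients. Section \ref{sec:equ} applies
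them to the equilibria of the game.

\section{The security game with noisy information}\label{sec:model}

\subsection{Fulfilled expectations equilibria and the potential}

We use the model of \cite[Section IV]{lel12}, with an added state
$\theta\in\R$. Each agent in a continuum decides whether to buy protection at a
price $c>0$. If a fraction $\gamma$ buys it, the net gain for an agent of type
$\ell$ is $\ell h(\gamma,\theta)-c$.

\begin{hypo}\label{hyp:types}
The population is either \emph{homogeneous}, with $\ell=1$ for all agents, or
\emph{heterogeneous}, with a distribution function $F$ of types that is
continuous and strictly increasing on its support $[0,1]$.
\end{hypo}

Set $Q\equiv1$ in the first case and $Q(\gamma)=F^{-1}(1-\gamma)$ in the
second. The demand curve is $w(\gamma,\theta)=h(\gamma,\theta)Q(\gamma)$. Define
\[
G(\gamma)=\int_0^\gamma\frac{c\,ds}{Q(s)},\qquad
G^*(v)=\max_{\gamma\in[0,1]}\{\gamma v-G(\gamma)\},
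\]
and let $R(v)=\partial G^*(v)$ be the interval of maximizers. It is the set of
possible adoption levels among agents who expect $h$ to equal $v$. It is
monotone: $v<v'$ implies $\max R(v)\le\min R(v')$. In a heterogeneous
population, $R(v)=\{S(v)\}$ for a continuous function $S$, namely
$S(v)=1-F(c/v)$ for $v>0$ and $S(v)=0$ otherwise.

A \emph{fulfilled expectations equilibrium} (FEE) in state $\theta$ is a level
$\gamma\in R(h(\gamma,\theta))$. Equivalently, $w(\gamma,\theta)=c$, or
$\gamma=0$ and $w(0,\theta)\le c$, or $\gamma=1$ and $w(1,\theta)\ge c$.

A function on $[0,1]$ is called \emph{single-peaked} with peak $\hg\in[0,1]$ if
it is strictly increasing on $[0,\hg]$ and strictly decreasing on $[\hg,1]$.

\begin{hypo}\label{hyp:h}
The function $h$ is bounded and continuous on $[0,1]\times\R$. For some
interval $\Theta=[\theta_-,\theta_+]$ and some $\hg\in[0,1]$:
\begin{itemize}
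\item[(i)] $h(\cdot,\theta)$ is single-peaked with peak $\hg$ for every
$\theta\in\Theta$;
\item[(ii)] $\partial_\theta h$ is continuous and positive on
$[0,1]\times\Theta$;
\item[(iii)] the FEE is unique in state $\theta_-$ and in state $\theta_+$.
\end{itemize}
\end{hypo}

Conditions (i) and (ii) hold for $\theta h_0(\gamma)$ with $\theta,h_0>0$, and
for $\theta+h_0(\gamma)$, whenever $h_0$ is single-peaked. Condition (iii) is
implied by the usual dominance regions.

The \emph{potential} is
\[
\Phi(\gamma,\theta)=W(\gamma,\theta)-G(\gamma)
=\int_0^\gamma\frac{w(s,\theta)-c}{Q(s)}\,ds,
\qquad\text{where } W(\gamma,\theta)=\int_0^\gamma h(s,\theta)\,ds .
\]
Let $\Phi^*(\theta)$ be its maximum over $\gamma$, and let $\gamma^*(\theta)$
be the smallest maximizer. Every maximizer is an FEE. By (ii), $\Phi$ has
strictly increasing differences on $[0,1]\times\Theta$. Hence any maximizer in
one state is at most any maximizer in a higher state \cite{topkis}, and the
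maximizer is unique outside a countable set of states. The envelope theorem
gives
\begin{equation}\label{eq:env}
\Phi^*(\theta')-\Phi^*(\theta)
=\int_\theta^{\theta'}\partial_\theta W(\gamma^*(s),s)\,ds,
\qquad\theta,\theta'\in\Theta .
\end{equation}

\subsection{Information structure}

The state has the flat (improper uniform) prior on $\R$. Each agent knows her
type and observes a signal $x=\theta+\sigma\eps$, where $\sigma>0$. The errors
$\eps$ are independent across agents and independent of types and of $\theta$.
Let $a_\sigma(x)$ be the fraction that invests among the agents with signal $x$.
The adoption in state $\theta$ and the expected value of $h$ given the signal
$x$ are
\[
u_\sigma(\theta)=\E\,a_\sigma(\theta+\sigma\eps),\qquad
v_\sigma(x)=\E\,h\big(u_\sigma(x-\sigma\eps),\,x-\sigma\eps\big).
\]
A \emph{Bayesian equilibrium} is a measurable function $a_\sigma:\R\to[0,1]$
such that $a_\sigma(x)\in R(v_\sigma(x))$ for almost every $x$.

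We call $\eps$ a \emph{P\'olya error} if it has the law of
\begin{equation}\label{eq:polya}
\zeta+sN+\sum_{k\ge1}\alpha_k(E_k-1),\qquad 0<s^2+\sum_k\alpha_k^2<\infty,
\end{equation}
where $\zeta,s,\alpha_k$ are real numbers, $N$ is standard Gaussian, the $E_k$
are standard exponentials, and all these variables are independent. Schoenberg
\cite{sch} proved that these are exactly the laws with a P\'olya frequency
(totally positive) density; we use only the representation \eqref{eq:polya}.
The class contains the Gaussian, logistic, Laplace, Gumbel and exponential laws
and is closed under independent sums. Its densities are log-concave, and each is
positive on a half-line.

\begin{hypo}\label{hyp:noise}
Either (a) $\eps$ is a P\'olya error, or (b) $\eps$ is uniform on an interval
and $w(\cdot,\theta)$ is single-peaked for every $\theta\in\Theta$.
\end{hypo}

For a homogeneous population $w=h$, so the condition on $w$ in (b) is automatic.

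\subsection{Sufficient conditions for a unique limit}

We first state the result for the epidemic risks model of
\cite[Section III-B]{lel12} on an Erd\H{o}s--R\'enyi graph of mean degree $d>0$.
An unprotected agent suffers a direct loss with probability $p\in(0,1)$. The
contagion probability is $q\ge0$ towards a protected agent and $q^+>q$ towards
an unprotected one. In that model
\begin{equation}\label{eq:epi}
h_0(\gamma)=e^{-dqy}-(1-p)e^{-dq^+y},\quad\text{where}\quad
y=1-\gamma e^{-dqy}-(1-\gamma)(1-p)e^{-dq^+y},\quad y\in[0,1].
\end{equation}
At $\gamma=1$ we define $y$ by continuity. We take the state to be the size of
the loss, so that $h(\gamma,\theta)=\theta h_0(\gamma)$ on $\Theta$, with
$0<\theta_-<c/\max h_0$ and $\theta_+>c/\min h_0$. Outside $\Theta$, any bounded
continuous extension will do.

\begin{proposition}\label{prop:epi}
In this model, assume a homogeneous population, a flat prior, and P\'olya or
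uniform errors. Let
\[
\theta^*=c/\bar h,\qquad
\bar h=\sup_{0<\gamma\le1}\frac1\gamma\int_0^\gamma h_0(s)\,ds .
\]
For any choice of Bayesian equilibria, $u_\sigma$ converges in $L^1(\Theta)$ as
$\sigma\to0$. The limit is $0$ for $\theta<\theta^*$ and is the largest FEE for
$\theta>\theta^*$.
\end{proposition}

\begin{remark}
Suppose that $h_0$ is increasing near $0$. With common knowledge of $\theta$,
both zero and high adoption are equilibria at every price between
$\theta h_0(0)$ and $\theta\max h_0$. The price $\theta\bar h$ lies strictly
inside this range and splits it in two. Above it, the coordination failure
occurs in every equilibrium of the limit, and below it in none. A subsidy meant
to start adoption therefore has to bring the price below $\theta\bar h$, and need
not bring it down to $\theta h_0(0)$.
\end{remark}

Proposition \ref{prop:epi} is a particular case of the following theorem. Both
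are proved in Section \ref{sec:proof}.

\begin{theorem}\label{th:main}
Assume a flat prior and Hypotheses \ref{hyp:types}, \ref{hyp:h} and
\ref{hyp:noise}. Bayesian equilibria exist for every $\sigma>0$, and
\[
\lim_{\sigma\to0}\ \sup\int_\Theta|u_\sigma(\theta)-\gamma^*(\theta)|\,d\theta=0,
\]
where the supremum is over all Bayesian equilibria with noise level $\sigma$.
\end{theorem}

\begin{remark}
The limit follows an equal-area rule. Of two FEE, the larger has the higher
potential exactly when the signed area between the demand curve and the price,
weighted by $1/Q$, is positive between them. With P\'olya errors no shape is
imposed on $F$, so there may be many FEE and $\gamma^*$ may jump many times.
\end{remark}

\section{A conservation law and a minimum principle}\label{sec:energy}

\subsection{The energy of an equilibrium}

Let $K$ be the density of $\eps$. It is bounded and unimodal, so $dK$ is a
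finite signed measure with $\int|y|\,|dK|(y)<\infty$. For bounded measurable
functions $a$ and $g$, write
\[
Ta(t)=\E\,a(t+\eps),\qquad T^*g(x)=\E\,g(x-\eps),\qquad
B[a,g](x)=-\int dK(y)\int_x^{x+y}a(z)g(z-y)\,dz .
\]
These functions are Lipschitz, and
$\|B[a,g]\|_\infty\le C\|a\|_\infty\|g\|_\infty$. Almost everywhere,
$(Ta)'(x)=-\int a(x+y)\,dK(y)$ and $(T^*g)'(x)=\int g(x-y)\,dK(y)$.
Differentiation in $x$ and integration by parts in $y$ give, respectively,
\begin{equation}\label{eq:B}
B[a,g]'=g\,(Ta)'+a\,(T^*g)'\quad\text{a.e.},\qquad\qquad B[a,1]=Ta .
\end{equation}

We measure states and signals in units of $\sigma$. Given a Bayesian
equilibrium, set $a(t)=a_\sigma(\sigma t)$, $u=Ta$, $f(t)=h(u(t),\sigma t)$ and
$v=T^*f$. Its \emph{energy} in state $\theta=\sigma t$ is
\[
H_\sigma(\theta)=W(u(t),\theta)+G^*(v(t))-B[a,f](t).
\]
Since $v$ is Lipschitz and $a\in\partial G^*(v)$, we have $(G^*(v))'=av'$ a.e.
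By \eqref{eq:B}, the terms $fu'$ and $av'$ cancel in the derivative of the
energy. What remains is the conservation law
\begin{equation}\label{eq:cons}
H_\sigma'(\theta)=\partial_\theta W(u_\sigma(\theta),\theta),
\qquad\theta\in\Theta .
\end{equation}

Now freeze a state $\theta\in\Theta$ and drop it from the notation. A
\emph{profile} in state $\theta$ is a measurable function $a:\R\to[0,1]$ such
that
\[
a\in R(v)\ \text{a.e.},\qquad\text{where } u=Ta,\quad f=h(u),\quad v=T^*f .
\]
The same computation shows that its energy $H=W(u)+G^*(v)-B[a,f]$ is a
constant. We write
\[
\mu=\inf u,\qquad M=\sup u,\qquad v_-=\inf v,\qquad v_+=\sup v .
\]
A profile is \emph{constant} if $\mu=M$. In that case $u\equiv\gamma$ is an
average of points of the interval $R(h(\gamma))$. So $\gamma$ is an FEE, and
\eqref{eq:B} gives $H=\Phi(\gamma)$.

\begin{lemma}\label{lem:compact}
Take Bayesian equilibria with $\sigma_n\to0$, and states $\theta_n\to\theta$ in
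$\Theta$. Along a subsequence, the functions
$t\mapsto a_{\sigma_n}(\theta_n+\sigma_nt)$ converge weak-$*$ to a profile in
state $\theta$, with $u(0)=\lim u_{\sigma_n}(\theta_n)$ and
$H=\lim H_{\sigma_n}(\theta_n)$.

Likewise, any sequence of translates of a profile has a subsequence converging
to a profile with the same energy, whose function $u$ takes values in $[\mu,M]$.
\end{lemma}

\begin{proof}
Extract a weak-$*$ limit $a$. The corresponding functions $u_n,f_n,v_n$ converge
locally uniformly to $u,f,v$, and $B[a_n,f_n](0)\to B[a,f](0)$ by dominated
convergence. For $\eta>0$, the bounds $\min R(v-\eta)\le a_n\le\max R(v+\eta)$
hold a.e. on any compact set when $n$ is large, and they pass to the limit.
Letting $\eta\to0$ gives $a\in R(v)$ a.e.
\end{proof}

We call a profile obtained in the second way a \emph{limit of translates}.

\subsection{The minimum principle}

Set $J[a,g]=B[a,g]-a\,T^*g$. Let $C_b^\infty$ be the space of smooth functions
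that are bounded together with each of their derivatives. For
$a,g\in C_b^\infty$, integration by parts in $y$ gives
\begin{equation}\label{eq:J}
J[a,g](x)=\E\int_x^{x+\eps}a'(z)g(z-\eps)\,dz,\qquad
J[a,g]'=g\,(Ta)'-a'\,T^*g .
\end{equation}
We say that a bounded function $Y$ is \emph{anchored by} a function $\phi$ if
there is a sequence $t_j$ with $Y(t_j)\to\inf Y$ and $\phi(t_j)\to0$.

\begin{lemma}\label{lem:min}
Let $\eps=\zeta-\sum_{k=1}^n\alpha_kE_k$ with all $\alpha_k\neq0$, and let
$a,g\in C_b^\infty$. Let $Y$ and $Z$ be bounded functions with
\[
Y'=g\,(Ta)',\qquad Z'=a'\,T^*g,\qquad Y-Z=J[a,g].
\]
\begin{itemize}
\item[(i)] If $Y$ is anchored by $(Ta)'$, then $\inf Z\le\inf Y$.
\item[(ii)] If $Z$ is anchored by $T^*g$, then $\inf Y\le\inf Z$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: moving one exponential at a time.} Let $D$ denote differentiation.
On $C_b^\infty$, the inverse of $1+\alpha D$ is
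$\phi\mapsto\E\,\phi(\cdot-\alpha E_1)$. Start from $\phi_0=(Ta)'$, $g_0=g$ and
$Y_0=Y$, and define
\begin{equation}\label{eq:chain}
\phi_k=(1+\alpha_kD)\phi_{k-1},\qquad
g_{k-1}=(1-\alpha_kD)g_k,\qquad
Y_k=Y_{k-1}+\alpha_k\phi_{k-1}g_k .
\end{equation}
All these functions are in $C_b^\infty$, and $Y_k'=\phi_kg_k$ by induction. At
the end of the chain, $\phi_n=a'(\cdot+\zeta)$ and $g_n=(T^*g)(\cdot+\zeta)$.
Moreover,
\[
Y_n(x)-Z(x+\zeta)=\sum_k\alpha_k\phi_{k-1}(x)g_k(x)+J[a,g](x+\zeta)
-\int_x^{x+\zeta}g\,\phi_0 .
\]
The right side is defined for every $g\in C_b^\infty$ and has derivative zero in
$x$. When $g$ has compact support, it tends to $0$ at infinity and therefore
vanishes. By dominated convergence it vanishes for every $g$. Hence
$Y_n=Z(\cdot+\zeta)$.

Reading \eqref{eq:chain} backwards gives a chain of the same form, with $\phi$
and $g$ exchanged and each $\alpha_k$ replaced by $-\alpha_k$. So both (i) and
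(ii) follow by induction from this claim: \emph{if $Y_0$ is anchored by
$\phi_0$, then $\inf Y_1\le\inf Y_0$ and $Y_1$ is anchored by $\phi_1$.}

\emph{Step 2: proof of the claim.} Let $t_j$ be an anchoring sequence for $Y_0$.
Then $Y_1(t_j)-Y_0(t_j)\to0$, so $\inf Y_1\le\inf Y_0$.

Suppose that the inequality is strict, and take a minimizing sequence for $Y_1$.
Along it, $\phi_1g_1=Y_1'\to0$, because $Y_1''$ is bounded. On the other hand,
$\alpha_1\phi_0g_1=Y_1-Y_0$ stays away from $0$, and hence so does $g_1$. Thus
$\phi_1\to0$, as required.

Suppose now that the two infima are equal, say to $0$. Translate all the
functions by $t_j$ and pass to a subsequential limit. The limits satisfy the same
relations, with $Y_0,Y_1\ge0$ and $Y_0(0)=Y_1(0)=\phi_0(0)=0$. It is enough to
find a common zero $\tau$ of the limits $Y_1$ and $\phi_1$, since $t_j+\tau$ is
then an anchoring sequence.

If $\phi_1(0)=0$, take $\tau=0$. Otherwise, a linear change of variable and a
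change of sign of the $\phi_k$ and $g_k$ reduce us to $\alpha_1=1$ and
$\phi_1(0)>0$. Then $(e^t\phi_0)'=e^t\phi_1$, so
$\int_{-\infty}^0e^t\phi_1\,dt=\phi_0(0)=0$. Therefore $\phi_1$ has a largest
negative zero $\tau$. On $(\tau,0)$ we have $\phi_1>0$ and $\phi_0<0$. On this
interval the function $r=Y_1/(e^t\phi_0)$ satisfies $r\le0$ and
\[
r'=\frac{\phi_1\,(\phi_0g_1-Y_1)}{e^t\phi_0^2}
=-\frac{\phi_1Y_0}{e^t\phi_0^2}\le0 .
\]
Also $r(t)\to0$ as $t\uparrow0$, because $Y_1(0)=Y_1'(0)=0$ and
$\phi_0'(0)=\phi_1(0)>0$. A non-increasing function with this limit is
non-negative, so $r\equiv0$. Hence $Y_1(\tau)=0=\phi_1(\tau)$.
\end{proof}

\subsection{Two bounds on the energy}

For a profile and a real number $\lambda$, let
\[
m(\lambda)=\min_{\gamma\in[\mu,M]}\{W(\gamma)-\lambda\gamma\}.
\]
The next result uses only the continuity of $h$.

\begin{proposition}\label{prop:bounds}
Let $\eps$ be a P\'olya error, and consider a non-constant profile.
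\begin{itemize}
\item[(i)] If the minimum defining $m(\lambda)$ is attained at $\mu$ or at $M$,
then $H\le G^*(\lambda)+m(\lambda)$.
\item[(ii)] If the population is heterogeneous and $v_-<\lambda<v_+$, then
$H\ge G^*(\lambda)+m(\lambda)$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:B} and the relation $G(a)+G^*(v)=av$, the definition of $H$ can be
written as
\begin{equation}\label{eq:YZ}
W(u)-\lambda u-J[a,h(u)-\lambda]=H+G(a)-\lambda a\qquad\text{a.e.}
\end{equation}
We apply Lemma \ref{lem:min} to approximations of this identity. Truncate the
series in \eqref{eq:polya}, and replace $N$ by a normalized sum of centered
exponentials. The resulting errors have the form required by Lemma
\ref{lem:min}. They converge to $\eps$ in law and in second moment, hence in
$L^2$ under a suitable coupling. For fixed $a,g\in C_b^\infty$, the corresponding
functions $Ta$, $T^*g$ and $J[a,g]$ converge uniformly; for $J$ this follows from
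\eqref{eq:J}.

(i) Suppose that the minimum is attained at $\mu$, so that $h(\mu)\ge\lambda$.
Both sides of the desired inequality are continuous in $\lambda$. After lowering
$\lambda$ slightly, we may assume that $\mu$ is the only minimizer and that
$h(\mu)>\lambda$. The minimum then remains at the left endpoint under small
changes of $\mu$ and $M$ and small uniform changes of $h$. If the minimum is
attained at $M$, raise $\lambda$ instead.

Write $Z[a]$ for the left side of \eqref{eq:YZ}, viewed as a functional of $a$
with $u=Ta$. Then $Z[a]\ge H-G^*(\lambda)$ a.e. Let a subscript $\delta$ denote
convolution with a smooth probability density supported in $[-\delta,\delta]$.
The function $g=h(u)-\lambda$ is uniformly continuous, with modulus $\omega$
say, and
\[
\Big|\int_x^{x+y}(a_\delta-a)(z)\,g(z-y)\,dz\Big|
\le2\delta\|g\|_\infty+|y|\,\omega(\delta).
\]
So $B[a_\delta,g]\to B[a,g]$ uniformly as $\delta\to0$. Also $Ta_\delta\to u$
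uniformly, $J$ is a bounded bilinear map for the supremum norm, and $u$, $T^*g$
and $B[a,g]$ are Lipschitz. It follows that $Z[a_\delta]-(Z[a])_\delta\to0$
uniformly, and so
\[
\inf Z[a_\delta]\ge H-G^*(\lambda)-o(1).
\]
For fixed $\delta$, replace $h$ by a polynomial $\tilde h$ and $\eps$ by a finite
sum as above, and mark the resulting objects with a tilde. By \eqref{eq:J}, we
can make $\tilde u=\tilde Ta_\delta$ and $\tilde Z[a_\delta]$ uniformly as close
as we wish to $Ta_\delta$ and $Z[a_\delta]$. The function
$\tilde Y=\tilde W(\tilde u)-\lambda\tilde u$ approaches its infimum along a
sequence on which $\tilde u$ approaches an endpoint of its range. Along this
sequence $\tilde u'\to0$. Lemma \ref{lem:min}(i), applied to $a_\delta$ and
$\tilde h(\tilde u)-\lambda$, gives
\[
\inf\tilde Z[a_\delta]\le\inf\tilde Y=m(\lambda)+o(1).
\]
This proves (i).

(ii) Here $a=S(v)$, and the right side of \eqref{eq:YZ} equals
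$H-G^*(\lambda)+\int_\lambda^v(S(v)-S(s))\,ds$. First approximate $f$ uniformly
by $\tilde f\in C_b^\infty$, and $S$ uniformly by a smooth non-decreasing
function $\tilde S$. Then approximate $\eps$ by a finite sum. Put
$\tilde v=\tilde T^*\tilde f$, $\tilde a=\tilde S(\tilde v)$ and
\[
\tilde Z=H-G^*(\lambda)
+\int_\lambda^{\tilde v}\big(\tilde S(\tilde v)-\tilde S(s)\big)\,ds,
\qquad \tilde Y=\tilde Z+\tilde J[\tilde a,\tilde f-\lambda].
\]
By \eqref{eq:YZ}, $\tilde Y$ is uniformly as close as we wish to
$W(u)-\lambda u$. We have $\tilde Z'=\tilde a'\,(\tilde v-\lambda)$. Since
$v_-<\lambda<v_+$, the function $\tilde v$ takes the value $\lambda$, and there
$\tilde Z$ attains its minimum $H-G^*(\lambda)$. Lemma \ref{lem:min}(ii) gives
$\inf\tilde Y\le H-G^*(\lambda)$, which proves (ii).
\end{proof}

\section{Equilibrium analysis}\label{sec:equ}

Hypotheses \ref{hyp:types}--\ref{hyp:noise} are in force until the end of Section
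\ref{sec:proof}.

\subsection{Non-constant profiles have low energy}

\begin{proposition}\label{prop:low}
Every non-constant profile satisfies
\begin{equation}\label{eq:low}
\mu<\hg,\qquad w(\mu)\le c,\qquad H\le W(\mu)-\mu h(\mu)+G^*(h(\mu)).
\end{equation}
\end{proposition}

Since $\mu<1$, the condition $w(\mu)\le c$ is equivalent to
$\min R(h(\mu))\le\mu$.

\begin{proof}[Proof for P\'olya errors]
Let $\lambda\le h(\mu)$. Since $h$ is single-peaked, $h-\lambda$ can change sign
on $[\mu,M]$ only from positive to negative. So $m(\lambda)$ is attained at an
endpoint, and Proposition \ref{prop:bounds}(i) applies. The choice
$\lambda=h(\mu)$ gives the bound on $H$. It remains to prove the first two
inequalities.

\emph{Heterogeneous population.} We have $S(v_-)\le\mu<M\le S(v_+)$. Suppose that
$S(h(\mu))>\mu$. Then the interval $\Lambda=(v_-,\min\{v_+,h(\mu)\})$ is not
empty, and both parts of Proposition \ref{prop:bounds} apply on it. Thus
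\[
G^*(\lambda)+\min\{W(\mu)-\lambda\mu,\ W(M)-\lambda M\}=H,
\qquad\lambda\in\Lambda .
\]
Since $(G^*)'=S$ is continuous, $S$ is constant on $\Lambda$, equal to $\mu$ or to
$M$. But $S\le\mu$ at the left end of $\Lambda$ and $S>\mu$ at the right end, a
contradiction. Hence $S(h(\mu))\le\mu$. Finally, $\mu\ge\hg$ would give
$v\le h(\mu)$, and then $M\le S(h(\mu))\le\mu$, which is false.

\emph{Homogeneous population.} Suppose that $\mu\ge\hg$ or $h(\mu)>c$. Then $\Phi$
has a unique maximizer $\gamma_1$ on $[\mu,M]$, and
$(h(\gamma)-c)(\gamma-\gamma_1)<0$ for every other $\gamma\in[\mu,M]$. Proposition
\ref{prop:bounds}(i) with $\lambda=c$ gives
\[
H\le\min_{[\mu,M]}\Phi<\Phi(\gamma_1).
\]
On the other hand, $a\in R(v)$ implies $(v-c)(a-\gamma_1)\ge0$ a.e. Since
$\E|\eps|<\infty$, Fubini's theorem gives, uniformly in $L>0$,
\[
0\le\int_0^L(v-c)(a-\gamma_1)=\int_0^L(h(u)-c)(u-\gamma_1)+O(1).
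\]
The last integrand is non-positive, so it is integrable on $(0,\infty)$. As $u$ is
Lipschitz, $u(t)\to\gamma_1$ when $t\to\infty$. A limit of translates is then
constant at level $\gamma_1$. Hence $H=\Phi(\gamma_1)$, a contradiction.
\end{proof}

Uniform errors are not P\'olya errors, and they need a different argument.

\begin{proof}[Proof for uniform errors]
Relabeling the signals and rescaling $\sigma$, we may take $\eps$ uniform on
$[-1,0]$. Then
\[
u(t)=\int_{t-1}^ta,\qquad v(x)=\int_x^{x+1}f,\qquad
B[a,g](0)=\int_0^1a(t-1)g(t)\,dt .
\]
We first prove that $f\ge h(\mu)$ everywhere. If not, then $h(M)<h(\mu)$, and so
$h(\gamma)>h(M)$ for all $\gamma\in[\mu,M)$.

Take a limit of translates with $u(0)=M$, and set $z(t)=v(t)-v(t-1)$. Since
$u'(t)=a(t)-a(t-1)$ and $R$ is monotone, $u$ is non-decreasing on intervals where
$z>0$ and non-increasing on intervals where $z<0$. Also
$z'(t)=f(t+1)-2f(t)+f(t-1)$, which is non-negative whenever $u(t)=M$.

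Suppose that $u(t_0)=M$ and $z'(t_0)>0$. If $z(t_0)\ge0$, let $(t_0,t_1)$ be the
maximal interval to the right of $t_0$ on which $z>0$. On it $u=M$, so $z$ is
non-decreasing, and therefore $t_1=\infty$. But then $v$ is eventually constant,
which contradicts $z>0$. If $z(t_0)<0$, the same argument applies to the left of
$t_0$. Hence $u(t_0)=M$ implies $z'(t_0)=0$, that is, $u(t_0\pm1)=M$.

It follows that $u=M$ on the integers. For an integer $k$ and $s\in[0,1]$,
\[
M-u(k+s)=\int_{k-1}^{k-1+s}a-\int_k^{k+s}a .
\]
The sum over $k$ telescopes, so $\int_\R(M-u)\le1$. A further limit of translates
is therefore constant at level $M$, which shows that $M\in R(h(M))$.

Return to the original profile and choose $t$ with $u(t)<M$. Then $v>h(M)$ on
$(t-1,t)$. So $a\ge M$ a.e. on this interval, and $u(t)\ge M$. This contradiction
proves that $f\ge h(\mu)$.

Because $u$ is not constant, $f\ge h(\mu)$ forces $\mu<\hg$. It also gives
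$a\ge\min R(h(\mu))$ a.e., and hence $\mu\ge\min R(h(\mu))$.

To bound $H$, take a limit of translates with $u(0)=\mu$. Put $\lambda=h(\mu)$,
$g=f-\lambda\ge0$ and $\rho(t)=\lambda+\int_0^tg$. For $t\in[0,1]$ we have
$v(t-1)\ge\rho(t)$, and $\rho(1)=v(0)$. Therefore
\[
B[a,g](0)\ge\int_0^1\min R(\rho(t))\,\rho'(t)\,dt=G^*(v(0))-G^*(\lambda).
\]
Since $H=W(\mu)-\lambda\mu+G^*(v(0))-B[a,g](0)$, the bound follows.
\end{proof}

\subsection{A gap and a barrier}

Set $\gamma_0=\hg$ if the population is heterogeneous and $\eps$ is a P\'olya
error. In all other cases $w$ is single-peaked, and we set $\gamma_0=0$. Let
\[
\Phi_0(\theta)=\max_{0\le\gamma\le\gamma_0}\Phi(\gamma,\theta).
\]

\begin{lemma}\label{lem:gap}
Consider a profile in a state $\theta\in\Theta$.
\begin{itemize}
\item[(i)] If it is not constant, then $H\le\Phi(b)$ for some
$b\le\min\{\mu,\gamma_0\}$, and there are at least two FEE in state $\theta$.
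\item[(ii)] Either $H=\Phi^*(\theta)$ or $H\le\Phi_0(\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $b=\min R(h(\mu))$. By \eqref{eq:low} we have $b\le\mu<\hg$ and
\[
H\le\Phi(b)+\int_b^\mu\big(h(s)-h(\mu)\big)\,ds\le\Phi(b).
\]
Let $M'=\min\{M,\hg\}>\mu$. Then $v\le h(M')$, so $M'\le M\le\max R(h(M'))$. This
means that $w(M')\ge c$. Since also $w(\mu)\le c$, there is an FEE in $[0,\mu]$
and another in $[M',1]$. If $w$ is single-peaked, the same two inequalities force
$w\le c$ on $[0,\mu]$. Then $\Phi(b)\le\Phi(0)$, and we may replace $b$ by $0$.

(ii) By (i), we need only consider constant profiles. Since maximizers are FEE,
it suffices to show that at most one FEE has potential greater than $\Phi_0$. If
$\gamma_0=\hg$, such an FEE lies in $(\hg,1]$. There $h$ is strictly decreasing and
$R$ is monotone, so it is unique. If $w$ is single-peaked, an FEE with positive
potential must be the right endpoint of the interval $\{w\ge c\}$.
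\end{proof}

\begin{lemma}\label{lem:barrier}
Assume a heterogeneous population and a P\'olya error. If $\gamma\le\hg$ is an FEE
and a profile has $\mu\le\gamma\le M$, then $H\ge\Phi(\gamma)$.
\end{lemma}

\begin{proof}
Let $\lambda=h(\gamma)$, so that $S(\lambda)=\gamma$ and
$\Phi(\gamma)=G^*(\lambda)+W(\gamma)-\lambda\gamma$.

If $\lambda\le v_-$, then $a\ge\gamma$ and hence $\mu=\gamma$. A limit of translates
with $u(0)=\gamma$ has $a=\gamma$ a.e. on the support of $K$, which contains a
half-line. Translating along this half-line gives a constant profile at level
$\gamma$, so $H=\Phi(\gamma)$. The case $\lambda\ge v_+$ is symmetric.

Now let $v_-<\lambda<v_+$, so that the profile is not constant. Since $h$ is
single-peaked and $\gamma\le\hg$, the minimum $m(\lambda)$ is attained at $\gamma$
or at $M$. Suppose that it is attained at $M$. Then the same holds for every
$\lambda'>\lambda$, and the two parts of Proposition \ref{prop:bounds} give
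$G^*(\lambda')+W(M)-\lambda'M=H$ for $\lambda'\in(\lambda,v_+)$. So $S=M$ on this
interval, and $\gamma=S(\lambda)=M$ by continuity. In both cases the minimum is
attained at $\gamma$, and Proposition \ref{prop:bounds}(ii) gives
$H\ge\Phi(\gamma)$.
\end{proof}

\subsection{Selection of the equilibrium}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Existence.} The measurable functions $\R\to[0,1]$ form a convex, weak-$*$
compact and metrizable subset of $L^\infty(\R)$. The best replies to any one of them
form a non-empty convex set. The best-reply correspondence has a closed graph, by
the argument of Lemma \ref{lem:compact}. The Kakutani--Fan--Glicksberg theorem gives
a fixed point, which is a Bayesian equilibrium.

\emph{The limit energy.} Take any sequence of Bayesian equilibria with
$\sigma\to0$. It suffices to prove convergence along a subsequence. The functions
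$H_\sigma$ are uniformly bounded, and by \eqref{eq:cons} they are uniformly Lipschitz
on $\Theta$. We may therefore assume that they converge uniformly to a function
$\bar H$. By Lemma \ref{lem:compact}, $\bar H(\theta)$ is the energy of a profile in
state $\theta$. Lemma \ref{lem:gap}(ii) gives
\begin{equation}\label{eq:dich}
\bar H(\theta)=\Phi^*(\theta)\quad\text{or}\quad\bar H(\theta)\le\Phi_0(\theta),
\qquad\theta\in\Theta .
\end{equation}
In particular, $\Delta=\Phi^*-\bar H$ is non-negative. In the states $\theta_\pm$ the
FEE is unique, so all profiles are constant by Lemma \ref{lem:gap}(i). Hence
$\Delta(\theta_\pm)=0$. By \eqref{eq:env} and \eqref{eq:cons}, the function
$\Delta_\sigma=\Phi^*-H_\sigma$ satisfies
\begin{equation}\label{eq:delta}
\Delta_\sigma'(\theta)
=\int_{u_\sigma(\theta)}^{\gamma^*(\theta)}\partial_\theta h(s,\theta)\,ds
\qquad\text{a.e.}
\end{equation}

\emph{The limit energy equals $\Phi^*$.} Suppose not, and let $(\theta_1,\theta_2)$ be
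a maximal interval on which $\Delta>0$. Then $\Delta(\theta_1)=\Delta(\theta_2)=0$. If
$\Phi_0(\theta_2)<\Phi^*(\theta_2)$, continuity and \eqref{eq:dich} would give
$\Delta=0$ near $\theta_2$, which is false. So some maximizer in state $\theta_2$ is at
most $\gamma_0$. Consequently, all maximizers in the states of $(\theta_1,\theta_2)$ are
at most $\gamma_0$.

Choose a compact interval $I\subset(\theta_1,\theta_2)$ such that $\Delta$ is larger at
some interior point of $I$ than at both ends. The same is true of $\Delta_\sigma$ for
small $\sigma$. By \eqref{eq:delta}, there are $\theta'<\theta''$ in $I$ with
\[
u_\sigma(\theta')<\gamma^*(\theta'),\qquad u_\sigma(\theta'')>\gamma^*(\theta'').
\]
If $\gamma_0=0$, the first inequality is impossible. Otherwise we are in the setting of
Lemma \ref{lem:barrier}. Let $\theta_\sigma$ be the supremum of the
$\theta\in[\theta',\theta'']$ with $u_\sigma(\theta)\le\gamma^*(\theta)$. Since $u_\sigma$
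is continuous and $\gamma^*$ is non-decreasing,
$u_\sigma(\theta_\sigma)=\gamma^*(\theta_\sigma)$. Along a subsequence,
$\theta_\sigma\to\bar\theta\in I$. Lemma \ref{lem:compact} gives a profile in state
$\bar\theta$ with energy $\bar H(\bar\theta)$, for which $u(0)$ maximizes
$\Phi(\cdot,\bar\theta)$. In particular $u(0)\le\hg$. Lemma \ref{lem:barrier} then gives
$\Delta(\bar\theta)\le0$, a contradiction. Hence $\Delta\equiv0$.

\emph{Convergence of adoption.} Fix a state $\theta$ in which the maximizer is unique.
Every limit point of $u_\sigma(\theta)$ is the value $u(0)$ of a profile with energy
$\Phi^*(\theta)$. If this profile is constant, then $u(0)=\gamma^*(\theta)$. If it is
not, the number $b$ of Lemma \ref{lem:gap}(i) is a maximizer, and
$u(0)\ge\mu\ge b=\gamma^*(\theta)$. Thus $\liminf u_\sigma\ge\gamma^*$ almost everywhere
on $\Theta$.

By \eqref{eq:delta} and dominated convergence, the positive part of $\Delta_\sigma'$
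tends to $0$ in $L^1(\Theta)$. Also
$\int_\Theta\Delta_\sigma'=\Delta_\sigma(\theta_+)-\Delta_\sigma(\theta_-)\to0$. Hence
$\Delta_\sigma'\to0$ in $L^1(\Theta)$. Finally,
$|\Delta_\sigma'|\ge|u_\sigma-\gamma^*|\min_{[0,1]\times\Theta}\partial_\theta h$, which
completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:epi}]
For $\gamma<1$, the right side of the fixed point equation in \eqref{eq:epi} is concave
in $y$, positive at $y=0$ and less than $1$ at $y=1$. It is strictly decreasing in
$\gamma$. So $y$ is a continuous and strictly decreasing function of $\gamma$. As a
function of $y$, $h_0$ is positive and has derivative
\[
d\,e^{-dqy}\big((1-p)q^+e^{-d(q^+-q)y}-q\big),
\]
in which the bracket is strictly decreasing. Hence $h_0$ is single-peaked in $\gamma$.
The choice of $\theta_\pm$ makes one action dominant in each extreme state, so
Hypothesis \ref{hyp:h} holds.

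The potential is $\theta\int_0^\gamma h_0-c\gamma$. For $\theta<\theta^*$ it is negative
at every $\gamma>0$, so $\gamma^*=0$. For $\theta>\theta^*$ its maximum is positive, and
it is attained only at the right endpoint of $\{\theta h_0\ge c\}$, which is the largest
FEE. Theorem \ref{th:main} concludes the proof.
\end{proof}

\subsection{Failure with two turning points}

\begin{proposition}\label{prop:counter}
Take a homogeneous population and Gaussian errors. There is a function $h$, cubic in
$\gamma$, that satisfies all of Hypothesis \ref{hyp:h} except (i), and for which the
convergence in Theorem \ref{th:main} fails.
\end{proposition}

\begin{proof}
Let $\eps=N$, $\Theta=[-1,1]$, $\psi(\theta)=\max\{-1,\min\{\theta,1\}\}$ and
\[
h(\gamma,\theta)=c+\psi(\theta)+(2\gamma-1)^3-\kappa(2\gamma-1),
\qquad 1/2\le\kappa<1 .
\]
One action is dominant in each of the states $\pm1$. Consider the strategy of investing
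exactly when the signal is positive. In units of $\sigma$ it gives
$u(t)=\mathbb P(N\le t)$. The function $\chi=(2u-1)^3-\kappa(2u-1)$ is odd. It is negative
on an interval $(0,t_0)$ and positive on $(t_0,\infty)$.

Since $2u(|N|)-1$ is uniform on $[0,1]$, we have $\E\chi(|N|)=1/4-\kappa/2$. For
$\kappa=1/2$ this gives $\E[|N|\chi(|N|)]=\E[(|N|-t_0)\chi(|N|)]>0$. Fix $\kappa>1/2$ for
which $\E[|N|\chi(|N|)]$ is still positive. For $x>0$, the ratio $\sinh(xt)/t$ increases
with $t>0$, so
\[
\E\chi(x-N)=e^{-x^2/2}\,\E\big[\chi(|N|)\sinh(x|N|)\big]
\ge e^{-x^2/2}\,\frac{\sinh(xt_0)}{t_0}\,\E\big[|N|\chi(|N|)\big]>0 .
\]
Thus $v(x)-c=\E\psi(\sigma(x-N))+\E\chi(x-N)$ has the sign of $x$, and the strategy is a
Bayesian equilibrium for every $\sigma$. Its adoption curve tends to $0$ for $\theta<0$
and to $1$ for $\theta>0$. However, $\Phi(1/2,0)=\kappa/4-1/8>0=\Phi(0,0)=\Phi(1,0)$. So
neither $0$ nor $1$ maximizes the potential when $\theta$ is close to $0$.
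\end{proof}

\section{Conclusion}

Single-peaked incentives produce the coordination problem of \cite{lel12}, and they also
provide enough structure to resolve it. Under the hypotheses of Theorem \ref{th:main},
small private errors lead all equilibria to the same adoption curve, however strong the
free-riding is. This curve can be computed from the demand curve and the distribution of
losses. It need not be the best equilibrium, so coordination failure persists over an
explicit range of prices.

The theorem concerns the limit of adoption in $L^1$; it does not assert uniqueness at a
fixed noise level. The flat prior is used in the conservation law \eqref{eq:cons}, and we
make no claim for other priors. We do not know whether the result extends to every
log-concave error, which would unify the two cases of Hypothesis \ref{hyp:noise}. Errors
about the contagion probability also remain open, since that parameter can move the peak
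of $h$ and need not raise the incentive at every level of adoption.

\begin{thebibliography}{99}

\bibitem{lel12} M.~Lelarge, ``Coordination in network security games: a monotone
comparative statics approach,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~30, 2012.
arXiv:1208.3994.

\bibitem{lb08} M.~Lelarge and J.~Bolot, ``A local mean field analysis of security
investments in networks,'' in \emph{Proc. NetEcon}, 2008. arXiv:0803.3455.

\bibitem{cvd} H.~Carlsson and E.~van Damme, ``Global games and equilibrium selection,''
\emph{Econometrica}, vol.~61, 1993.

\bibitem{ms} S.~Morris and H.~S. Shin, ``Global games: theory and applications,'' in
\emph{Advances in Economics and Econometrics}. Cambridge University Press, 2003.

\bibitem{fmp} D.~M. Frankel, S.~Morris, and A.~Pauzner, ``Equilibrium selection in global
games with strategic complementarities,'' \emph{J. Econ. Theory}, vol.~108, 2003.

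\bibitem{gp} I.~Goldstein and A.~Pauzner, ``Demand-deposit contracts and the probability
of bank runs,'' \emph{J. Finance}, vol.~60, 2005.

\bibitem{klm} L.~Karp, I.~H. Lee, and R.~Mason, ``A global game with strategic substitutes
and complements,'' \emph{Games Econ. Behav.}, vol.~60, pp.~155--175, 2007.

\bibitem{hs15} E.~J. Hoffmann and T.~Sabarwal, ``A global game with strategic substitutes
and complements: comment,'' \emph{Games Econ. Behav.}, vol.~94, pp.~188--190, 2015.

\bibitem{hs18} E.~J. Hoffmann and T.~Sabarwal, ``Monotone global games,'' MPRA Paper 88688,
2018.

\bibitem{ui} T.~Ui, ``Robust equilibria of potential games,'' \emph{Econometrica}, vol.~69,
2001.

\bibitem{hso} J.~Hofbauer and G.~Sorger, ``Perfect foresight and equilibrium selection in
symmetric potential games,'' \emph{J. Econ. Theory}, vol.~85, 1999.

\bibitem{kru} S.~Kudekar, T.~J. Richardson, and R.~L. Urbanke, ``Wave-like solutions of
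general 1-D spatially coupled systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{modica} L.~Modica, ``A gradient bound and a Liouville theorem for nonlinear
Poisson equations,'' \emph{Comm. Pure Appl. Math.}, vol.~38, 1985.

\bibitem{sch} I.~J. Schoenberg, ``On P\'olya frequency functions. I. The totally positive
functions and their Laplace transforms,'' \emph{J. Analyse Math.}, vol.~1, 1951.

\bibitem{hw} I.~I. Hirschman and D.~V. Widder, \emph{The Convolution Transform}. Princeton
University Press, 1955.

\bibitem{topkis} D.~M. Topkis, ``Minimizing a submodular function on a lattice,''
\emph{Oper. Res.}, vol.~26, 1978.

\end{thebibliography}

\end{document}
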